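# Under Weak Evidence and Bounded Weights, Each Attention Layer Adds Exactly One Order of Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of Bayesian inference can $L$ layers of attention carry out? In transformers trained on the Mess3 hidden Markov model (HMM), the first attention layer has been found to compute a *constrained belief*, which is the first-order expansion of the posterior in the strength $\epsilon$ of the evidence. We determine what further layers add as $\epsilon\to0$. We study smooth transformers with relative positions that read the likelihood vector of each token in an infinite context, and HMMs that satisfy a spectral nondegeneracy condition, as Mess3 does. With bounded weights, $L$ layers achieve mean squared belief error $O(\epsilon^{2L+2})$, and no finite width or choice of attention patterns improves the exponent. Reaching this rate forces a mechanism: every layer must contain the decay rates of the hidden chain that pass the nondegeneracy test. For Mess3, a first layer with token-independent attention must also make the constrained belief linearly decodable, to leading order, from a bounded window. If the weights may instead grow with a finite horizon, the best Taylor order for Mess3 at bounded width is exactly $2^L-1$. The proofs replace arbitrary attention patterns by sums of exponentials and then count layers with an iterated residue.

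## 1 Introduction

Optimal prediction updates a belief one token at a time, whereas attention adds up contributions from all tokens at once. Piotrowski et al. (2025) identified the compromise that a trained transformer makes in its first layer. Each token corrects the prior separately, and attention discounts the corrections by powers of an eigenvalue of the hidden chain. They argued informally that one attention layer can do no better, and observed that later layers move the representation toward the full posterior.

This leaves two questions. What does each additional layer contribute? And is the observed mechanism one solution among many, or must every sufficiently accurate transformer use it?

We answer both in the limit of weak evidence. The posterior then expands in interactions among one, two, three or more tokens, and the constrained belief is the first-order truncation. The influence of an old token is modulated multiplicatively by every token that follows it. We show that a layer with bounded weights can insert only one more such modulation. The difficulty is to exclude cancellations among many content-dependent heads with arbitrary positional patterns.

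Throughout, transformers have smooth nonlinearities and use only relative positions. Except in the last item below, their input is the likelihood vector of each token.

**Key contributions:**

1. **An exact depth law.** For HMMs with an *active* eigenvalue (Section 2.2), the optimal mean squared error of $L$ layers with bounded weights has order $\epsilon^{2L+2}$. Once a small width is reached, more width affects only the constant (Theorem 1).
2. **Accuracy forces the mechanism.** In a network that attains this rate, every active eigenvalue appears in the attention of every layer. For Mess3 with token-independent first-layer attention, a linear probe on a bounded window recovers the constrained belief to leading order (Theorem 2).
3. **An exact law without weight bounds.** For Mess3, width independent of the horizon suffices for Taylor order $2^L-1$ and does not suffice for order $2^L$ (Theorem 3).
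4. **Embeddings of arbitrary scale.** For analytic architectures evaluated on i.i.d. contexts, the lower bound survives when embeddings do not shrink with $\epsilon$. This holds for continuous emissions, and for Mess3 when attention decays nearly as fast as the hidden chain (Theorem 4).

## 2 Background

### 2.1 Related Work

**Belief geometry.** Shai et al. (2024) found belief states linearly represented in trained transformers. Piotrowski et al. (2025) derived attention patterns and value vectors from the ansatz that the first layer represents the constrained belief. Theorem 2 derives a windowed form of that ansatz from accuracy alone.

**Constructions.** Logarithmic depth suffices to simulate automata and HMMs on bounded contexts (Liu et al., 2023; Hu et al., 2024). Dai et al. (2026) construct and probe finite-window predictors. Linear filters followed by one nonlinearity approximate every operator with fading memory as the width grows (Boyd & Chua, 1985). These are upper bounds. The last one is the reason that the constant in our lower bound depends on the architecture.

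**Depth hierarchies.** Chen et al. (2024) and Zubić et al. (2026) prove depth lower bounds for function composition, using communication complexity and finite precision. The closest work is by Heo et al. (2026). They bound the derived length of the Lie algebra of a stack of finite-dimensional state-space models, and show that $L$ abelian layers can achieve local error $O(\epsilon^{2^L})$. That doubling goes back to the expansion of Fer (1958; see Iserles, 1984), and Theorem 3(a) is a discrete version of it. Our contributions are the lower bounds and the forced mechanism. They cover softmax heads with arbitrary lag patterns, which need not have a finite-dimensional state.

**Tools.** Multivariate transfer functions are standard in Volterra theory (Rugh, 1981). Iterated residues along nested sets come from the theory of hyperplane arrangements (Szenes, 1998; De Concini & Procesi, 2005).

### 2.2 Optimal Prediction under Weak Evidence

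Let $T=\sum_\mu\mu T_\mu$ be a primitive, diagonalizable stochastic matrix with spectral projections $T_\mu$ and stationary row vector $\pi$. Put $\Pi=I-T_1=I-\mathbf 1\pi$. Hidden state $i$ emits token $z$ with probability $\nu(z)(1+\epsilon u_z(i))$. Here $\nu$ is a positive distribution on a finite alphabet, and the column vectors $u_z$ satisfy $\pi u_z=0$ and $\sum_z\nu(z)u_z=0$. Let $\mathcal U$ be their span.

The *evidence* at time $t$ is $y_t=\epsilon u_{z_t}$, so that $\mathbf 1+y_t$ is the normalized likelihood vector. We write $U=\operatorname{diag}(u)$ and $Y=\operatorname{diag}(y)$. The belief obeys $\eta_t\propto\eta_{t-1}T(I+Y_t)$. For $\delta_t=\eta_t-\pi$ this gives

$$\delta_t=\sum_{n\ge0}\Phi(\delta_{t-n-1}T,\,y_{t-n})\,T^n\Pi,\qquad \Phi(\gamma,y)=\frac{(\pi+\gamma)\,(Y-(\gamma y)I)}{1+\gamma y}.\tag{1}$$

Since $\Phi(\gamma,0)=0$ and $\sum_n\|T^n\Pi\|<\infty$, the right side is a contraction with constant $O(\|y\|_\infty)$ on a small ball of bounded sequences. Its fixed point is analytic in $y\in\ell^\infty(\mathcal U)$ near zero. It is the limit of the filters started from $\pi$ in the distant past, and so equals the posterior.

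Iterate the right side of (1) from $\delta^0=0$, and call $r_k=\pi+\delta^k$ the *constrained belief of order $k$*. Then

$$\|r_k-\eta\|_\infty\le(C\epsilon)^{k+1}.\tag{2}$$

The first iterate is $r_1(t)=\pi+\sum_{s\le t}\bigl[\Pr(S_t\mid z_s)-\pi\bigr]$, where $S_t$ is the hidden state. This is the constrained belief of Piotrowski et al.

An eigenvalue $\lambda\notin\{0,1\}$ is **active** if some $u\in\mathcal U$ satisfies

$$\pi(UT_\lambda)^D\ne0\quad\text{for all }D\ge1.$$

For a simple eigenvalue with left and right eigenvectors $l$ and $r$, this asks only that $\pi Ur\neq0$ and $lUr\ne0$.

## 3 Methodology

**Data.** Our running example is Mess3 (Marzen & Crutchfield, 2017), with parameters $(\alpha,x)$. It has three states and three tokens, uniform $\pi$ and $\nu$, and $T=T_1+\zeta\Pi$ with $\zeta=1-3x\in[-\frac12,1)$. We always exclude the memoryless case $\zeta=0$. Here $\epsilon=|3\alpha-1|/2$, and the $u_z$ are the permutations of $(2,-1,-1)^\top$, multiplied by the sign of $3\alpha-1$. For $u=(2,-1,-1)^\top$ and $\mathbf e=u^\top/3$,

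$$\pi U=\mathbf e,\qquad \mathbf eU=2\pi+\mathbf e.\tag{3}$$

Hence $\pi(U\Pi)^D=\mathbf e$, and $\zeta$ is active.

**Architecture.** Positions are $t\le0$. The initial residual $x_t$ is a smooth function of $y_t$. Token embeddings therefore differ by $O(\epsilon)$, as the one-token posteriors do. Each layer computes

$$x_t^{\rm mid}=x_t+\sum_h\frac{\sum_{n\ge0}A_{h,n}(x_t,x_{t-n})\,\mathsf v_h(x_{t-n})}{\sum_{n\ge0}A_{h,n}(x_t,x_{t-n})},\qquad x_t'=g(x_t^{\rm mid}),$$

where

$$A_{h,n}(x,\tilde x)=a_h(n)\exp\langle\mathsf q_h(x),B_h(n)\mathsf k_h(\tilde x)\rangle .$$

The pattern $a_h\ge0$ is any nonzero summable sequence. Summability is what makes the softmax well defined. The matrices $B_h(n)$ form any bounded sequence, and $\mathsf q_h,\mathsf k_h,\mathsf v_h,g$ are arbitrary $C^\infty$ maps. This covers sliding windows and decaying relative biases, with or without rotary encodings, as well as GELU MLPs and regularized layer normalization. Attention is *token-independent* if $B_h=0$. The last map $g$ includes the readout, and $N(y)$ denotes the output at position $0$.

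Every such layer has the form

$$x_t'=G\Bigl(x_t,\ \sum_{n\ge0}f_n(x_t,x_{t-n})\Bigr),\tag{4}$$

where $f_n$ lists the summands of all numerators and denominators. On bounded sets, each derivative of $f_n$ is $O(\sum_ha_h(n))$. Let $\bar x$ be the input to the layer when $y=0$. The **lag filters** of the layer are the summable scalar sequences $n\mapsto\partial^\alpha f_n(\bar x,\bar x)$, taken coordinatewise. We identify them with their generating series. When $B_h(n)$ does not depend on $n$, they are multiples of the patterns $a_h$.

**Weights and error.** A **compact family** $(N_\theta)_{\theta\in\Theta}$ has fixed dimensions and a compact metric parameter space. The sequences $a_h\in\ell^1$ and $B_h\in\ell^\infty$ depend continuously on $\theta$. So do the smooth maps and all their derivatives, locally uniformly. A fixed architecture with bounded weight matrices is an example. The error is

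$$\mathcal E(\theta,\epsilon)=\mathbb E\,|N_\theta(y)-\eta_0|^2.$$

In Theorems 1 and 2 the tokens may be drawn either from the HMM or independently from $\nu$.

## 4 Results

### 4.1 Depth $L$ reaches order $L$ and no further

**Theorem 1.** *Suppose the HMM has an active eigenvalue, and let $L\ge1$.*

*(a) Some $L$-layer transformer, with weights independent of $\epsilon$, has error $O(\epsilon^{2L+2})$. It uses token-independent attention and GELU MLPs. For Mess3 it has one head per layer if $\zeta>0$, and two if $\zeta<0$.*

*(b) For every compact family of $L$-layer transformers there is $c>0$ such that $\mathcal E(\theta,\epsilon)\ge c\,\epsilon^{2L+2}$ for all $\theta\in\Theta$ and all sufficiently small $\epsilon$.*

*Proof of (a).* The embedding stores $y_t$ and $F^1_t=\pi Y_t$. In layer $k$, attention and then the MLP write

$$\delta_t^k=\sum_nF^k_{t-n}T^n\Pi,\qquad F_t^{k+1}=\Phi(\delta_t^k-F_t^k,\,y_t)$$

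into fresh coordinates. Since $\delta^k_t-F^k_t=\delta^k_{t-1}T$, these are the iterates of (1).

A token-independent head applies any nonnegative summable filter, up to a normalization that the value map absorbs. Two heads therefore suffice for each entry of $T^n\Pi$. For Mess3, use $a(n)=\zeta^n$ if $\zeta>0$. Otherwise use $|\zeta|^n$ on even and odd lags separately.

A GELU MLP can match any Taylor polynomial at zero. Choose a bias $b$ at which no derivative of the activation $\sigma$ vanishes. For a linear form $l$, Vandermonde combinations of $\sigma(b+s\,l(x))$ over finitely many $s$ give each power $l(x)^j$ up to any prescribed order. These powers span the polynomials (see Pinkus, 1999). Matching $\Phi$ through degree $L$ changes the output by $O(\epsilon^{L+1})$, and (2) completes the proof. ∎

The next three subsections prove (b).

### 4.2 Token interactions in a transformer are sums over shallow trees

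Write $[D]=\{1,\dots,D\}$ and $w_S=\prod_{i\in S}w_i$. Fix directions $u_1,\dots,u_D\in\mathcal U$. Unless we say otherwise, they all equal the vector $u$ that witnesses an active eigenvalue. Let $\partial_{i,n}$ be the derivative in $y_{-n}$ along $u_i$. For nonempty $J\subseteq[D]$, the **kernel** of a function $F$ of the evidence is the formal series

$$K_J[F]=\sum_{n\in\mathbb N^J}\Bigl(\prod_{i\in J}\partial_{i,n_i}\Bigr)F(0)\ \prod_{i\in J}w_i^{n_i}.$$

We write $K=K_{[D]}$ and treat vector outputs coordinatewise. Two series *agree off the diagonals* if their coefficients agree whenever $n_1,\dots,n_D$ are distinct.

**Lemma 1.** *In a compact family, suppose $\theta_j\to\theta$, $\epsilon_j\to0$ and $\mathcal E(\theta_j,\epsilon_j)=o(\epsilon_j^{2D})$. Then $K[N_\theta]$ and $K[\eta_0]$ agree off the diagonals, for all directions.*

*Proof.* Fix $D$ distinct positions and two tokens $z_i,z_i'$ for each. Take the mixed difference of $N_{\theta_j}-\eta_0$ over the $2^D$ choices. Given all other tokens, each choice has probability bounded below. So the mixed difference has $L^2$ norm $o(\epsilon_j^D)$, and it is $o(\epsilon_j^D)$ for some setting of the other tokens.

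This difference equals $\epsilon_j^D$ times an average of the mixed derivative along the directions $u_{z_i}-u_{z_i'}$, over points with $\|y\|_\infty=O(\epsilon_j)$. That derivative is jointly continuous in $(\theta,y)$, so it vanishes at $(\theta,0)$. The differences $u_z-u_{z'}$ span $\mathcal U$. ∎

A family of nonempty sets is *laminar* if any two members are disjoint or nested. A **tree term** is a constant times $\prod_{S\subseteq[D]}H_S(w_S)$, where the $H_S$ are one-variable formal Laurent series that equal $1$ outside a laminar family. It is *rational* if all its factors are.

**Lemma 2.** *The kernel of a network of $L$ layers of the form (4) is a finite sum of tree terms. The number of terms is bounded in terms of $D$, $L$ and the dimensions. In each term:*

- *every layer attaches pairwise disjoint sets $S$, and contributes to each $H_S$ one of its lag filters as a factor;*
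- *a set attached by an earlier layer is contained in, or disjoint from, each set attached by a later layer.*

*In particular, no term contains $L+1$ strictly nested sets.*

*Proof.* We induct on the layers, for all $J$ at once. Kernels of the embedding are constants. By the chain rule, $K_J$ of a smooth function of several features is a finite combination of products of their kernels on the blocks of a partition of $J$.

Apply this to $f_n(x_0,x_{-n})$. A block $J'$ assigned to the second argument contributes $w_{J'}^nK_{J'}[x_0]$. Summing over $n$ gives a lag filter evaluated at $w_S$, where $S$ is the union of these blocks. If there are none, it gives a constant. Every earlier set lies within one block, so it is inside $S$ or disjoint from it. Finally, $G$ multiplies such expressions over disjoint blocks. ∎

The posterior contains deeper trees. Put $R(w)=\sum_{\mu\ne1}T_\mu/(1-\mu w)$. By (1), $K_J[\delta_0]$ is a sum over partitions of $J$, multiplied on the right by $R(w_J)$. Each block $J'$ either enters the first argument of $\Phi$ as $w_{J'}K_{J'}[\delta_0]T$, or is a singleton entering the second argument. At least one block is of the second kind, because $\Phi(\gamma,0)=0$. Recursively, $K[\eta_0]$ is a finite sum of rational tree terms.

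A term contains all of $[1],[2],\dots,[D]$ only if each $[k]$ with $k\ge2$ is split into $[k-1]$ and $\{k\}$. At the origin, $\partial_y\Phi[u]=\pi U$ and $\partial_\gamma\partial_y\Phi[\gamma,u]=\gamma U\Pi$. These terms therefore add up to

$$\pi U_1\,\bigl(w_{[1]}TR(w_{[1]})\bigr)\,U_2\cdots\bigl(w_{[D-1]}TR(w_{[D-1]})\bigr)\,U_D\,R(w_{[D]}).\tag{5}$$

We must show that no sum of shallower terms can imitate this contribution.

### 4.3 Arbitrary attention patterns can be replaced by spectral ones

We would like to compare poles, but an arbitrary lag filter need not continue beyond the unit disc. The next lemma removes this obstacle.

A **projection** is a $\mathbb C(w)$-linear map $\phi:\mathbb C((w))\to\mathbb C(w)$ that fixes rational functions. Choose a projection $\phi_S$ for each $S$. Given a sum $K$ of tree terms, let $K^\phi$ result from replacing every factor $H_S$ by $\phi_S(H_S)$.

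**Lemma 3.** *If $K$ agrees off the diagonals with a finite sum $K_0$ of rational tree terms, then so does $K^\phi$.*

*Proof.* Subtract $K_0$, whose terms are unaffected, so that $K$ vanishes off the diagonals. We replace the factors for one set $S$ at a time, in order of increasing size. Write $K=\sum_jH_{j,S}(w_S)\,C_j$. For $n\in\mathbb Z^D$, define the restriction of a series $C$ to the line $n+\mathbb Z1_S$ by

$$C|_n(w)=\sum_k\bigl(\text{coefficient of $C$ at }n+k1_S\bigr)\,w^k .$$

Then $K|_n=\sum_jH_{j,S}\cdot C_j|_n$.

*Each $C_j|_n$ is rational.* If $S'\not\subseteq S$, some variable in $S'$ has constant exponent along the line. Exponents are bounded below, so only finitely many monomials of $H_{j,S'}$ contribute. It therefore suffices to treat restrictions of

$$C'_S=\prod_{S'\subsetneq S}H_{j,S'}(w_{S'})$$

to lines of direction $1_S$ in $\mathbb Z^S$. Its factors have already been made rational.

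Induct on $|S|$. For a singleton the restriction is a monomial. Otherwise, partition $S$ into the maximal members of the laminar family strictly inside $S$, together with leftover singletons. Then $C'_S=\prod_JH_{j,J}(w_J)C'_J$ over the blocks $J$. Its restriction is the coefficientwise product of the restrictions of the block factors, and these are rational by induction. A Laurent series is rational exactly when its coefficients are eventually an exponential polynomial. Coefficientwise products preserve that property.

Now let $n$ have distinct coordinates. Its line meets the diagonals in finitely many points, so $K|_n$ is a Laurent polynomial. Hence

$$\sum_j\phi_S(H_{j,S})\,C_j|_n=\phi_S(K|_n)=K|_n .$$

The coefficient at $n$ is therefore still zero after the replacement. ∎

The same proof works if the factor for one set is vector-valued and its projection maps $\mathbb C((w))^r$ onto $\mathbb C(w)^r$.

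We also need to control the poles that a projection creates. Let $\mathcal O_c$ be the ring of rational functions with no pole at $c$.

**Lemma 4.** *Given finitely many $H_i\in\mathbb C((w))^r$, put $\mathcal M=\mathcal O_c^r+\sum_i\mathcal O_cH_i$ and $\mathcal M_0=\mathcal M\cap\mathbb C(w)^r$. Some projection maps $\mathcal M$ into $\mathcal M_0$. If $c=1$ and the $H_i$ are absolutely summable, then $\mathcal M_0=\mathcal O_1^r$.*

*Proof.* The quotient $\mathcal M/\mathcal M_0$ is finitely generated and torsion-free over the principal ideal domain $\mathcal O_c$, hence free. Lift a basis to $\mathcal M$. Clearing denominators shows that the lifts are $\mathbb C(w)$-independent modulo $\mathbb C(w)^r$. So some projection kills all of them.

For the second claim, every element of $\mathcal M$ stays bounded as $w\uparrow1$. A rational element therefore has no pole at $1$. ∎

### 4.4 An iterated residue counts layers

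Fix a base point $p\in(\mathbb C^*)^D$. Substitute $w_i=p_ie^{\xi_i}$, and write $p_S=\prod_{i\in S}p_i$ and $\xi_S=\sum_{i\in S}\xi_i$. A set $S$ is **polar** in a rational tree term if $H_S$ has a pole at $p_S$.

Choose ordered linear coordinates $s_1,\dots,s_D$ on $\xi$-space. The **leading coordinate** of $S$ is the last one that occurs in $\xi_S$. Take small radii $\rho_1\ll\dots\ll\rho_D$, so that on the torus $|s_j|=\rho_j$ the leading term of each $\xi_S$ exceeds the sum of the moduli of its other terms. Define

$$\operatorname{Res}K=(2\pi \mathrm i)^{-D}\oint_{|s_j|=\rho_j}K\,ds_1\cdots ds_D .$$

Shrinking all radii by a common factor does not change this value.

**Lemma 5.** *Let $f$ be holomorphic near $p$.*

*(i) If $K$ is a rational tree term with $\operatorname{Res}(fK)\ne0$, then every $s_j$ is the leading coordinate of a polar set.*

*(ii) If a finite sum $K$ of rational tree terms vanishes off the diagonals, then $\operatorname{Res}(fK)=0$.*

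*Proof.* (i) Otherwise each polar form $\xi_S$ either omits $s_j$ or is dominated by a later coordinate. The integrand is then holomorphic on the disc $|s_j|\le\rho_j$, and Cauchy's theorem applies.

(ii) Let $P>D!$ be a prime, and let $\omega$ range over $D$-tuples of $P$-th roots of unity. The sum

$$\sum_\omega\ \prod_i\omega_i^{-i}\,K(\omega_1w_1,\dots,\omega_Dw_D)$$

retains only exponents with $n_i\equiv i \pmod P$. These lie off the diagonals, so the sum is zero as a series and hence as a rational function.

Consider a term rotated by $\omega$. A set $S$ is polar in it exactly when $\omega_Sp_S$ is a pole of $H_S$. There are finitely many poles, so for large $P$ this forces $\omega_S=1$. If the term contributes to the residue, (i) supplies $D$ polar sets with linearly independent indicator vectors. Their determinant is a nonzero integer of modulus at most $D!$, so it is invertible modulo $P$. Thus $\omega=(1,\dots,1)$. Multiplying the vanishing sum by $f$ and taking residues leaves $\operatorname{Res}(fK)=0$. ∎

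Now let $\lambda$ be active, and take

$$p=(1/\lambda,1,\dots,1),\qquad s_j=\xi_j .$$

Sets with $1\notin S$ have $p_S=1$, and their factors in a network are absolutely summable. By Lemma 4 we can choose their projections so that they are never polar. We always do so.

**Proposition 6.** *Suppose a network of layers of the form (4) has a kernel that agrees with $K[\eta_0]$ off the diagonals. Whatever projections are used for the sets containing $1$, some replaced term has all of $[1],[2],\dots,[D]$ polar.*

*Proof.* Consider a term with nonzero residue, either in $K[N]^\phi$ or in $K[\eta_0]$. In both cases every polar set contains $1$, so the polar sets are nested. The leading coordinate of $S$ is $\xi_{\max S}$. By Lemma 5(i), for each $k$ some polar set has maximum $k$. Nestedness forces these sets to be $[1],\dots,[D]$.

So only (5) contributes to $\operatorname{Res}K[\eta_0]$. Each of its $D$ filter factors equals $-T_\lambda/\xi_{[k]}$ plus a holomorphic function. Taking residues in $\xi_1,\xi_2,\dots$ in turn gives

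$$\operatorname{Res}K[\eta_0]=(-1)^D\,\pi U_1T_\lambda U_2T_\lambda\cdots U_DT_\lambda\neq0.\tag{6}$$

By Lemmas 3 and 5(ii), $K[N]^\phi$ has the same residue. Hence one of its terms has nonzero residue. ∎

*Proof of Theorem 1(b).* If the bound fails, compactness gives sequences as in Lemma 1 with $D=L+1$. Proposition 6 then yields a term with $L+1$ strictly nested polar sets. Projections fix $1$, so all these sets occur in the original term. This contradicts Lemma 2. ∎

### 4.5 Accuracy forces the spectral algorithm

When $D=L$, the chain in Proposition 6 uses every layer exactly once. This constrains each layer separately.

**Theorem 2.** *In a compact family of $L$-layer transformers, suppose $\epsilon_j\to0$, $\theta_j\to\theta$ and $\mathcal E(\theta_j,\epsilon_j)=o(\epsilon_j^{2L})$. Then $N_\theta$ has the following properties.*

*(a) For every layer and every active eigenvalue $\lambda$, some finite linear combination of delayed lag filters of that layer equals $\lambda^n$ for all large $n$.*

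*(b) Suppose the process is Mess3 and first-layer attention is token-independent. Then there are a window length $W$ and an affine map $\mathcal P$ such that, uniformly over contexts,*

$$r_1(t)=\mathcal P\bigl(x^{\rm mid}_{t-W},\dots,x^{\rm mid}_t;\ y_{t-W},\dots,y_t\bigr)+O(\epsilon^2),$$

*where $x^{\rm mid}$ is the residual stream after the first attention layer.*

The hypothesis asks only that the network beat the best rate available at depth $L-1$. As an example of (a), suppose $a_h(n)=e^{-\kappa_hn}$ and $B_h$ is constant in $n$. On Mess3 with $\zeta>0$, every layer must then have a head of slope exactly $-\log\zeta$. With $\zeta<0$, such heads cannot reach the rate at all. In (b), the window of evidence alone cannot suffice, because $r_1$ depends on the entire past at order $\epsilon$.

*Proof.* Lemma 1 applies with $D=L$. By Lemma 2, if a term contains $[1],\dots,[L]$, then $[k]$ is attached by layer $k$ and by no other layer.

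(a) Apply Lemma 4 at $c=1/\lambda$ to the lag filters $H_i$ of layer $k$ that occur in the kernel. If $\mathcal M_0=\mathcal O_c$, use the resulting projection for $[k]$. Then no term has all of $[1],\dots,[L]$ polar, contradicting Proposition 6.

So $\mathcal M_0$ contains a function with a pole at $c$, and hence contains $1/(1-\lambda w)$. Clear denominators with a polynomial $Q$ satisfying $Q(c)=1$. Since $(Q-1)/(1-\lambda w)$ is a polynomial, we obtain

$$\frac1{1-\lambda w}=Q_0(w)+\sum_iQ_i(w)H_i(w)\tag{7}$$

with polynomials $Q_i$. Comparing coefficients proves (a).

(b) Leave the direction $u_1$ free, so that the factor for $\{1\}$ takes values in $\mathcal U^*\otimes\mathbb C\cong\mathbb C^2$. Let $H_i\in\mathbb C[[w]]^2$ be the first-order kernel of the $i$-th coordinate of $x^{\rm mid}$.

Run the induction of Lemma 2 starting from $x^{\rm mid}$. Its kernel on a block $J$ is a combination of $1$ and the series $a_h(w_J)$. When $J=\{1\}$, keep $H_i$ unexpanded and count $\{1\}$ as attached by layer 1. When $J\supsetneq\{1\}$, the block depends on $u_1$ through constant covectors. So in any term that attaches all of $[1],\dots,[L]$, the factor for $\{1\}$ is some $H_i$.

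Form $\mathcal M_0$ and a projection $\phi$ from these $H_i$ at $c=1/\zeta$. By the elementary divisor theorem, $\mathcal O_c^2$ has a basis $f_1,f_2$ such that

$$\mathcal M_0=(1-\zeta w)^{-k_1}f_1\mathcal O_c\ \oplus\ (1-\zeta w)^{-k_2}f_2\mathcal O_c,\qquad 0\le k_1\le k_2.$$

Suppose $k_1=0$, and let $u_1(w)$ be the dual basis vector to $f_1$. It is regular and nonzero at $c$, and $\phi(H_i)\,u_1(w)\in\mathcal O_c$ for every $i$. Contract the replaced kernel with $u_1(w_1)$. No term now has all of $[1],\dots,[L]$ polar, so the residue is zero.

On the other hand, Lemma 3, Lemma 5(ii) and the computation of (6) show that this residue is

$$(-1)^L\,\tfrac13\,u_1(c)^\top(U\Pi)^{L-1}.$$

On sum-zero row vectors, $U\Pi$ fixes $\mathbf e$ and negates $(0,1,-1)$. It is thus invertible there, and the residue is nonzero. This is a contradiction.

Hence $k_1\ge1$, and $\mathcal M_0$ contains $l/(1-\zeta w)$ for every constant covector $l$. Clearing denominators gives a vector form of (7), whose coefficients we may replace by their real parts. Now

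$$r_1(t)-\pi=\tfrac13\sum_n\zeta^ny_{t-n}^\top,$$

and the $i$-th coordinate of $x^{\rm mid}_t$ is a constant plus $(H_i*y)_t+O(\epsilon^2)$. The polynomials in (7) therefore define $\mathcal P$. ∎

### 4.6 Unbounded weights double the order with each layer

Summability entered the residue argument at one point: it forbids a pole at $w=1$, which corresponds to an undamped running sum. On a finite horizon, large weights can supply such sums. The limit on depth then changes, but it remains exact.

Say that $N$ has *order $D$ on horizon $n$* if $N(y)=\eta_0(y)+O(|y|^{D+1})$ as $y\to0$, over $\mathcal U$-valued evidence supported on the last $n$ positions. The *size* of a transformer is the largest residual dimension or number of heads in any layer.

**Theorem 3.** *Consider Mess3 and $L\ge1$. Allow all weights and attention patterns to depend on the horizon, with no bound.*

*(a) There is a size $m$ such that, for every $n$, some $L$-layer transformer of size at most $m$ has order $2^L-1$ on horizon $n$.*

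*(b) For every $m$ there is an $n$ such that no $L$-layer transformer of size at most $m$ has order $2^L$ on horizon $n$.*

Appendix A proves this by replacing the chain residue with one shaped like a balanced binary tree. Thus order $D$ costs $D$ layers with fixed weights, and $\lceil\log_2(D+1)\rceil$ layers when only the size is fixed.

### 4.7 Large embeddings do not evade the bound in two settings

So far the network has read $\epsilon u_{z_t}$. Now let it read $u_{z_t}$ itself. For Mess3, an affine function of $u_z$ is an arbitrary embedding table.

**Theorem 4.** *Let an $L$-layer architecture read $u_{z_t}$. Suppose $a_h$ and $B_h$ are fixed, and all other maps are real analytic jointly in their arguments and a Euclidean parameter $\theta$. Let $\Theta$ be compact, and measure the error on tokens drawn independently from $\nu$. Then the conclusion of Theorem 1(b) holds in each of the following cases.*

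*(a) Emissions are continuous and the HMM has an active eigenvalue. Here $u_z=z$, and $\nu$ is a mean-zero law on $\mathcal U$ whose support is compact and contains a neighborhood of zero.*

*(b) The process is Mess3, and every pattern satisfies $a_h(n)=O(\vartheta^n)$ for some $\vartheta<|\zeta|^{(L+1)/(L+2)}$.*

Case (b) includes the decay $|\zeta|^n$ reported in trained models. The proof is in Appendix B.

## 5 Discussion and Conclusion

In this model, the constrained belief is the first member of a hierarchy $r_1,r_2,\dots$ indexed by depth. Repeating the constrained update, with each layer using the beliefs of the layer below, gives the best exponent that bounded weights allow.

**Implications for interpretability.** Theorem 2 infers internal structure from input–output accuracy, without reference to a training algorithm. It also suggests a test. In a deep model that reaches the optimal rate, the active eigenvalues should be visible in the attention of later layers as well as the first.

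**Limitations and future work.** The results are asymptotic in the strength of the evidence, and we do not estimate the constant in Theorem 1(b) or the horizon in Theorem 3(b). We exclude nonsmooth activations and absolute positions. The theorems therefore describe an idealization of the models of Piotrowski et al., which use learned positions on short contexts. For discrete tokens with large embeddings and slowly decaying attention, we do not know whether the depth law holds. We do not show that training reaches the optimal rate, and we report no experiments.

**Conclusion.** For smooth, position-relative transformers reading weak evidence from Mess3, depth determines the attainable order of Bayesian inference. That order is $L$ with bounded weights and $2^L-1$ with bounded size alone.

## A Mathematical Details of the Doubling Law

For evidence supported on $-n<t\le0$, the belief $\eta_0$ is the normalization of

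$$\varrho=\pi\prod_{t=-n+1}^0T(I+Y_t).$$

### A.1 Proof of Theorem 3(a)

Let $\mathcal A(X)=T^{-1}XT$, and put $Z^1_t=Y_t$. Starting from $M^k_{-n}=I$ and $\Delta^k_{-n}=0$, define

$$M^k_t=\mathcal A(M^k_{t-1})(I+Z^k_t),\qquad \Delta^k_t=\mathcal A(\Delta^k_{t-1})+Z^k_t,$$

$$Z^{k+1}_t=(\Delta^k_t-Z^k_t)\,Z^k_t\,(I+\Delta^k_t)^{-1}.$$

Then $\varrho=\pi M^1_0$. The identity

$$I+Z_t^{k+1}=\mathcal A(I+\Delta^k_{t-1})\,(I+Z^k_t)\,(I+\Delta^k_t)^{-1}$$

gives $M^k_t=M^{k+1}_t(I+\Delta^k_t)$ by induction on $t$. Also $Z^k=O(|y|^{2^{k-1}})$ by induction on $k$. Therefore

$$\varrho=\pi(I+\Delta^L_0)\cdots(I+\Delta^1_0)+O(|y|^{2^L}).$$

For $t\le0$ we have $\Delta^k_t=\sum_{j<n}\mathcal A^j(Z^k_{t-j})$, where

$$\mathcal A^j(X)=\sum_{\mu,\mu'}(\mu'/\mu)^j\,T_\mu XT_{\mu'}.$$

This uses three scalar filters, $1$, $\zeta^j$ and $\zeta^{-j}$, truncated to $j<n$. So at most six heads compute $\Delta^k$ in layer $k$. Its MLP computes $Z^{k+1}$, and the last MLP multiplies and normalizes. As in Theorem 1(a), GELU MLPs match these maps to the required order. No dimension depends on $n$. ∎

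### A.2 Proof of Theorem 3(b)

Let $D=2^L$, and suppose that size $m$ achieves order $D$ on every horizon.

**Passing to an infinite horizon.** By Lemma 2, each of these networks has a kernel with a bounded number of tree terms, none containing $L+1$ strictly nested sets. Take that number of terms for each such laminar family, and regard their constants and the coefficients of their factors as unknowns. Agreement with $K[\eta_0]$ is then a countable system of polynomial equations, and every finite subsystem is solvable.

The equations thus generate a proper ideal in a polynomial ring in countably many variables. A maximal ideal containing it has a residue field of countable dimension over $\mathbb C$, and such a field is $\mathbb C$ itself (Lang, 1952). So the whole system has a complex solution. By Lemma 3, $K[\eta_0]$ agrees off the diagonals with a finite sum of *rational* tree terms, none containing $L+1$ strictly nested sets.

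**Shallow terms have zero residue.** Split $[D]$ repeatedly in half. For each resulting interval $V$ with halves $V'$ and $V''$, put $s_V=\xi_{V'}-\xi_{V''}$. Order the coordinates by taking $s_0=\xi_{[D]}$ first, and then the $s_V$ by decreasing $|V|$. We have

$$\xi_S=\frac{|S|}{D}s_0+\sum_V\frac{|S\cap V'|-|S\cap V''|}{|V|}\,s_V .$$

Suppose a term has nonzero residue, at any base point. Only $[D]$ has leading coordinate $s_0$, so $[D]$ is polar by Lemma 5(i).

Let $V$ be a polar interval of the splitting with $|V|\ge2$, and let $S$ be a polar set with leading coordinate $s_V$. By laminarity $S\subsetneq V$, since otherwise $s_V$ would not occur in $\xi_S$. No coordinate of a smaller interval occurs in $\xi_S$, so $1_S$ is constant on each half of $V$. Thus $S$ is a half of $V$. Descending in this way produces $L+1$ strictly nested sets, which is excluded.

By Lemma 5(ii), it remains to find a base point where $\operatorname{Res}K[\eta_0]\ne0$.

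**The residue of the posterior is a nested commutator.** By the chain rule, $K[\eta_0]$ equals $K[\varrho]\,\Pi$ plus products of kernels of $\varrho$ on proper blocks. Those products do not contain the set $[D]$, so their residues vanish.

Sort the marked positions from oldest to newest by a permutation $\sigma$, and write $\sigma[k]=\{\sigma(1),\dots,\sigma(k)\}$. With $\Gamma(w)=wT(I-wT)^{-1}$,

$$K[\varrho]=\sum_\sigma\pi U\,\Gamma(w_{\sigma[1]})\,U\cdots\Gamma(w_{\sigma[D-1]})\,U\,(I-w_{[D]}T)^{-1}.$$

Set $T_\mu=0$ when $\mu$ is not an eigenvalue, and let $X_i=\sum_\mu T_\mu UT_{\mu/p_i}$. The factor for a set $S$ is $-T_{1/p_S}/\xi_S$ plus a holomorphic function. So the summand for $\sigma$ has the form $f_\sigma(\xi)/\prod_k\xi_{\sigma[k]}$, with $f_\sigma$ holomorphic and

$$f_\sigma(0)=(-1)^D\pi X_{\sigma(1)}\cdots X_{\sigma(D)}.$$

The torus is invariant under a common rotation of all coordinates. By homogeneity, only $f_\sigma(0)$ contributes.

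Now integrate $1/\prod_k\xi_{\sigma[k]}$. The first integration sets $s_0=0$. The integration in $s_{[D]}$ gives zero unless $\sigma$ lists one half of $[D]$ before the other. In that case the relevant denominator is $\pm s_{[D]}/2$. We obtain a factor $2$ if the left half comes first, and $-2$ otherwise. Both halves then have $\xi$-sum zero, and the remaining integrand factors into the same expression for each half.

Define $X_{\{i\}}=X_i$ and $X_V=[X_{V'},X_{V''}]$. Induction gives

$$\operatorname{Res}K[\eta_0]=(-1)^D\,2^{D-1}\,\pi X_{[D]}\Pi .$$

**Choosing the base point.** By (3), all these operators preserve the span of $\pi$ and $\mathbf e$. In this basis, the choices $p_i=1/\zeta,\ \zeta,\ 1$ give $X_i=E_{12},\ 2E_{21},\ E_{22}$ respectively, where the $E_{ab}$ are matrix units. Moreover,

$$[E_{12},E_{22}]=E_{12},\qquad[E_{22},E_{21}]=E_{21},\qquad[E_{21},E_{12}]=2E_{22}-I .$$

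Modulo the identity, each of the three matrices is therefore a nonzero multiple of a commutator of two of them. Label $[D]$ with $E_{12}$, and label the halves recursively by these rules. The labels of the singletons determine $p$. Then $\pi X_{[D]}\Pi$ is a nonzero multiple of $\mathbf e$, which is the required contradiction. ∎

## B Mathematical Details for Large Embeddings

We prove Theorem 4. Let $D=L+1$, and expand $\eta_0=\sum_j\epsilon^jb_j$, where $b_j$ is homogeneous of degree $j$ in the sequence $(u_{z_t})$. Then $K[b_D]=K[\eta_0]$.

We use the curve selection lemma (Łojasiewicz, 1965). Suppose a set is defined near a point of its closure by finitely many real analytic inequalities. Then some real analytic curve passes through that point at $\tau=0$ and lies in the set for all small $\tau>0$.

**Reduction to an exact identity.** Suppose the bound fails along $\theta_j\to\theta_*$ and $\epsilon_j\to0$. At $\theta_*$, all activations lie in compact sets and all softmax denominators are bounded below. By induction over the layers, $N_\theta$ extends holomorphically to complex $\theta$ near $\theta_*$, with a bound that is uniform over contexts. Hence

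$$\Psi(\theta,\epsilon)=\mathbb E\,\Bigl|N_\theta-\sum_{j\le D}\epsilon^jb_j\Bigr|^2$$

is real analytic, and $\Psi(\theta_j,\epsilon_j)=o(\epsilon_j^{2D})$.

Apply curve selection at $(\theta_*,0,0)$ to the set

$$\{(\theta,\epsilon,\kappa):\ \epsilon>0,\ \ \Psi(\theta,\epsilon)<\kappa\epsilon^{2D}\}.$$

After reparametrizing, $\epsilon=\tau^k$ for some integer $k\ge1$, and

$$N_{\theta(\tau)}=\sum_{j\le D}\tau^{kj}b_j+o(\tau^{kD})\quad\text{in }L^2 .$$

Let $N^\sharp$ be the coefficient of $\tau^{kD}$ in $N_{\theta(\tau)}$. Then $N^\sharp=b_D$ almost surely. Summability makes both sides continuous in the product topology, so they agree on every context in the support.

The Taylor coefficients in $\tau$ of the residual stream, up to order $kD$, evolve by layers of the form (4). The new $f_n$ and $G$ are the Taylor coefficients of the old ones, and the derivatives of $f_n$ are still $O(\sum_ha_h(n))$. So $N^\sharp$ is itself an $L$-layer network of the form (4).

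**Case (a).** Here $N^\sharp=b_D$ on a neighborhood of zero, so $K[N^\sharp]=K[\eta_0]$. Proposition 6 now contradicts Lemma 2.

**Case (b).** Consider the equally spaced lags $n_i=(D+1-i)d$, with $d\to\infty$. A tree term contributes to this coefficient through exponents $m_S\ge0$ that satisfy $\sum_{S\ni i}m_S=n_i$. We claim that

$$\sum_Sm_S\ge(D+1)d\quad\text{unless the term contains }[1],\dots,[D].\tag{8}$$

The sets containing $1$ have total exponent $Dd$. If the sum in (8) is less than $(D+1)d$, the other sets have total exponent less than $d$. Let $\mathcal C_i$ be the collection of sets of the term that contain both $1$ and $i$. Its total exponent then lies in $(n_i-d,\,n_i]$, so these totals are positive and strictly decreasing in $i$.

The sets containing $1$ are nested, so the $\mathcal C_i$ are totally ordered by inclusion. Hence $\mathcal C_1\supsetneq\dots\supsetneq\mathcal C_D\supsetneq\mathcal C_{D+1}:=\emptyset$. A member of $\mathcal C_k\setminus\mathcal C_{k+1}$ equals $[k]$, which proves (8).

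The factors in the expansion of $K[\eta_0]$ from Section 4.2 have coefficients $O(|\zeta|^n)$, and there are only polynomially many choices of exponents. By (5) and (8), the coefficient of $K[\eta_0]$ at these lags is

$$\zeta^{Dd}\,\mathbf e+O\bigl(d^C|\zeta|^{(D+1)d}\bigr).\tag{9}$$

Now repeat the induction of Lemma 2 for $N^\sharp$ at an arbitrary bounded input, taking absolute values. Its mixed derivative at these lags is bounded by the corresponding coefficient of a finite sum of tree terms in which every lag filter is $C\vartheta^n$. None of these terms contains $D$ strictly nested sets. By (8), the derivative is $O(d^C\vartheta^{(D+1)d})$, uniformly over bounded inputs.

The same bound holds for mixed differences of $N^\sharp$ between tokens at these $D$ positions. Since $N^\sharp=b_D$ on token sequences and $b_D$ is homogeneous of degree $D$, these differences are exactly the coefficients of $K[\eta_0]$ along directions $u_z-u_{z'}$. Such directions span $\mathcal U$, so (9) is $O(d^C\vartheta^{(D+1)d})$. This is impossible, because $\vartheta^{D+1}<|\zeta|^D$. ∎
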